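# The Price of Bregman-Bounded Noise in Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman boundedness replaces a uniform bound on a stochastic oracle by a bound $M$ relative to a Bregman divergence. When the divergence is at most $D^2$, it yields the rate $MD/\sqrt T$ for stochastic convex minimization and for monotone variational inequalities (VIs) with an exact oracle. We prove that no algorithm attains this rate for stochastic VIs. In a fixed norm, the worst-case expected gap is $\Omega(MD\,T^{-5/12})$. In local norms it is $\Omega(MD\,T^{-2/5})$, even when the mean operator is bounded and the divergence generating function is Lipschitz in the Euclidean norm. For this last class we give an algorithm with a matching upper bound, so the minimax exponent is exactly $2/5$.

## 1 Introduction

Monotone variational inequalities cover convex minimization, convex-concave saddle points and many games. Given a convex set $\mathcal X$ and a monotone operator $F$, the task is to find $x^*\in\mathcal X$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in\mathcal X$. From $T$ unbiased samples of $F$ with dual norm at most $G'$, stochastic mirror-prox reaches an expected gap of $O(G'D/\sqrt T)$ (Juditsky et al., 2011).

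Relative continuity (Lu, 2019) allows the oracle to be large wherever the divergence generating function is strongly curved. In minimization, it replaces $G'$ by a constant $M$ that can be far smaller. Babanezhad and Lacoste-Julien (2020) carried this condition to operators under the name *Bregman boundedness*. Their Theorem 6.5 states an expected gap of $O(\sqrt{\log T/T})$ for stochastic VIs, without assuming a bound $G'$. The last step of its proof, however, reuses an argument that needs $G'$. We ask whether a better proof or a better algorithm could remove this dependence.

Our contributions are the following.

- **Fixed norm.** The dependence cannot be removed. For $G'\ge M$ and $T\ge(G'/M)^{12}$, the minimax gap is $\Theta(G'D/\sqrt T)$, the same as without Bregman boundedness. Any guarantee in terms of $M$, $D$ and $T$ alone is therefore $\Omega(MD\,T^{-5/12})$.
- **Local norms.** If the norm may vary with the query point, every algorithm has worst-case gap $\Omega(MD\,T^{-2/5})$. The hard operators are explicit and Lipschitz.
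- **A matching algorithm.** A recentred form of mirror descent attains $O(MD\,T^{-2/5})$ under two Euclidean regularity conditions that the hard problems satisfy. The bounds agree up to an absolute constant in all parameters.

**Related Work.** Ene and Nguyen (2020) removed the factor $\sqrt{\log T}$ from the universal guarantees of Bach and Levy (2019), with noise bounded in a fixed norm. For exact oracles, Antonakopoulos et al. (2021) obtained the rate $\tilde O(T^{-1/2})$ under boundedness in local norms, and Stonyakin et al. (2021) analysed mirror descent for relatively bounded operators. Neu and Okolo (2024) obtained $O(T^{-1/2})$ for saddle points whose noise grows linearly with the iterates. To our knowledge, the best earlier lower bound for Bregman-bounded oracles is the classical $\Omega(MD/\sqrt T)$ (Nemirovsky and Yudin, 1983).

The difficulty comes from the supremum inside the expected gap, which is normally handled by the ghost iterates of Nemirovski et al. (2009). Bassily et al. (2023) showed that exchanging supremum and expectation can change the error of a particular algorithm. In our setting it changes the minimax rate.

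We use three standard tools: Assouad's method (see Agarwal et al., 2012), the hiding of directions in high dimension (see Woodworth and Srebro, 2016), and the proximal point method (Rockafellar, 1976). Novoselov et al. (2026) use hidden directions to prove gap lower bounds for VIs under a different noise model.

## 2 Background

This section fixes the oracle model and the assumptions, and recalls two known rates.

### 2.1 Preliminaries

The set $\mathcal X$ is compact, convex and finite-dimensional, with Euclidean diameter $\ell>0$. The function $R$ is convex and continuously differentiable on $\mathcal X$, and
$$\mathcal D_R(y,x)=R(y)-R(x)-\langle\nabla R(x),y-x\rangle .$$
A *local norm* is a continuous assignment of a norm $\|\cdot\|_x$, with dual $\|\cdot\|_{x,*}$, to each $x\in\mathcal X$ (Antonakopoulos et al., 2019). We call $R$ *1-strongly convex* for it if $\mathcal D_R(y,x)\ge\frac12\|y-x\|_x^2$. A fixed norm is a special case.

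### 2.2 Oracle Model and Gap Function

The operator $F$ is monotone: $\langle F(x)-F(y),x-y\rangle\ge0$. A query at $x\in\mathcal X$ returns a vector $g(x)$ with mean $F(x)$, using fresh randomness. Accuracy is measured by
$$\operatorname{Gap}(x)=\sup_{y\in\mathcal X}\langle F(y),x-y\rangle\ \ge 0 .$$
An *algorithm* is any measurable, possibly randomized rule that makes $T$ adaptive queries and outputs $\hat x\in\mathcal X$. It knows $\mathcal X$, $R$, the norms and all constants. The *minimax gap* of a class of problems is the infimum over algorithms of the worst-case value of $\mathbb E\operatorname{Gap}(\hat x)$.

We use the following assumptions. Inequalities hold at all points of $\mathcal X$ and for every oracle response.

- **(H1)** $\mathcal D_R(y,x)\le D^2$.
- **(H2)** $R$ is 1-strongly convex for a norm $\|\cdot\|$, and $\|g(x)\|_*\|y-x\|\le M\sqrt{\mathcal D_R(y,x)}$.
- **(H2-loc)** $R$ is 1-strongly convex for a local norm, and $\|g(x)\|_{x,*}\|y-x\|_x\le M\sqrt{\mathcal D_R(y,x)}$.
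- **(H3)** $\|g(x)\|_*\le G'$, in the norm of (H2).

Assumption (H2) is condition (D4) of Babanezhad and Lacoste-Julien. Assumption (H1) is stronger than their (A1), which bounds the divergence only when $y$ is a solution.

### 2.3 Known Rates

Under (H1), (H3) and 1-strong convexity, stochastic mirror-prox satisfies
$$\mathbb E\operatorname{Gap}(\hat x)\le C\,G'D/\sqrt T \tag{2.1}$$
for an absolute constant $C$ (Juditsky et al., 2011).

Under (H1) and (H2-loc), the average $\bar x$ of $T$ mirror descent iterates with step-size $2D/(M\sqrt T)$ satisfies
$$\sup_{y\in\mathcal X}\ \mathbb E\langle F(y),\bar x-y\rangle\le MD/\sqrt T. \tag{2.2}$$
This follows by summing Lemma D.1, as in Lu (2019). The same sum bounds the gap when the oracle is exact, and the expected objective error when $F$ is the gradient of a convex function.

## 3 Bregman Boundedness in a Fixed Norm

Our first result says that adding (H2) to the assumptions behind (2.1) does not improve that bound.

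**Theorem 3.1.** *Let $D>0$, $G'\ge M>0$ and $T\ge(G'/M)^{12}$. For every algorithm there is a problem satisfying (H1), (H2) and (H3) on which*
$$\mathbb E\operatorname{Gap}(\hat x)\ge10^{-5}\,\frac{G'D}{\sqrt T}.$$
*Hence the minimax gap of this class is $\Theta(G'D/\sqrt T)$.*

**Corollary 3.2.** *Under (H1) and (H2) alone, the minimax gap is at least $10^{-5}MD\,T^{-5/12}$ and at most $O(MD\,T^{-1/4})$.*

Both proofs are in Appendix B.

Every single problem satisfying (H1) and (H2) has a finite $G'$. So Theorem 6.5 of Babanezhad and Lacoste-Julien is not contradicted if its constant may depend on the whole problem. It is false if the constant depends only on $M$, $D$ and tuning parameters chosen from them, and changing the algorithm cannot repair it. The hard problems have dimension $O(T^{13/5})$, so factors polylogarithmic in the dimension do not repair it either.

## 4 Bregman Boundedness in Local Norms

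With local norms the loss is larger, and we determine it exactly under two further assumptions. Neither one restricts the noise.

- **(E1)** $R$ is 1-strongly convex for $\|\cdot\|_2$, and $\|F(x)\|_2\le G$, where $0<G\le M$.
- **(E2)** $\ell\,\|\nabla R(x)-\nabla R(y)\|_2\le D^2$.

Assumption (E2) implies (H1), since $\mathcal D_R(y,x)\le\langle\nabla R(y)-\nabla R(x),y-x\rangle$. Put
$$K=G^2T/M^2 .$$
The rate in (2.2) then equals $GD\,K^{-1/2}$.

### 4.1 Lower Bound

**Theorem 4.1.** *Let $D>0$, $0<G\le M$ and $K\ge1$. For every algorithm there is a problem satisfying (H2-loc), (E1) and (E2) on which*
$$\mathbb E\operatorname{Gap}(\hat x)\ge10^{-5}\,GD\,K^{-2/5}.$$
*In this problem, $F$ is $(G/D)$-Lipschitz for $\|\cdot\|_2$, and*
$$\|g(x)\|_{x,*}\le M,\qquad \|F(y)-F(x)\|_{y,*}\le\frac{3G}{D}\sqrt{2\mathcal D_R(y,x)}. \tag{4.1}$$
*If $T\le(M/G)^{12}$, the problem also satisfies (H2).*

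The proof is in Appendix B. For $G=M$ the bound is $10^{-5}MD\,T^{-2/5}$. The second inequality in (4.1) is Bregman smoothness. Thus the rate $T^{-1/2}$ also fails for Bregman smooth operators whose noise is bounded in the local dual norm.

### 4.2 Upper Bound

The algorithm runs mirror descent in blocks and pulls each block toward the average of the previous one.

> **Algorithm 1 (Recentred mirror descent).**
> **Input:** integers $N,n$ and a step-size $\eta$. Set $\lambda=G/\ell$ and choose $x_1=c_1\in\mathcal X$.
>
> For $k=1,\dots,N$:
> 1. For $t=(k-1)n+1,\dots,kn$, set
> $$x_{t+1}=\arg\min_{x\in\mathcal X}\ \eta\langle g(x_t)+\lambda(x_t-c_k),x\rangle+\mathcal D_R(x,x_t).$$
> 2. Set $c_{k+1}=\frac1n\sum_{t=(k-1)n+1}^{kn}x_t$.
>
> **Output:** $\hat x=\frac1N\sum_{k=1}^Nc_{k+1}$.

**Theorem 4.2.** *Assume (H1), (H2-loc), (E1) and $K\ge1$. Run Algorithm 1 with $n=\lfloor T/N\rfloor$.*

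*(a) If (E2) holds, $N=\lceil K^{2/5}\rceil$ and $\eta=DN^{1/4}/(M\sqrt{Nn})$, then $\mathbb E\operatorname{Gap}(\hat x)\le10\,GD\,K^{-2/5}$.*

*(b) Without (E2), $N=\lceil K^{1/3}\rceil$ and $\eta=D/(M\sqrt n)$ give $\mathbb E\operatorname{Gap}(\hat x)\le13\,GD\,K^{-1/3}$.*

The proof is in Appendix C and does not require $F$ to be continuous. It applies the mirror descent inequality conditionally on each block. This leaves two martingales, formed by the block averages and by the values of $\nabla R$ at the ends of the blocks. Both have bounded Euclidean increments however large the noise is, and recentring reduces the variance of the first.

Theorems 4.1 and 4.2(a) combine as follows.

**Corollary 4.3.** *Under (H2-loc), (E1) and (E2), for every $T\ge(M/G)^2$, the minimax gap is*
$$\Theta\big(G^{1/5}M^{4/5}D\;T^{-2/5}\big).$$
*The same holds with (H2) in place of (H2-loc) when $(M/G)^2\le T\le(M/G)^{12}$.*

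## 5 The Hard Problems

One family gives both lower bounds. Fix $T$, an integer $m\ge16$ and $\kappa\in(0,1]$. Set
$$r=m^{-1/2},\qquad \delta=\frac{r^2}4,\qquad \alpha=\frac\delta8,\qquad \tau=\frac{r\delta}{100},\qquad q=\Big\lceil\frac{2(T+1)}{\tau^2}\Big\rceil .$$
Thus $r\le1/4$ and $\delta\le1/64$.

**Geometry.** Points are pairs $x=(u,w)\in\mathbb R^m\times\mathbb R^{m\times q}$, and $\|\cdot\|_2$ is the Euclidean norm of all entries. Let
$$\mathcal X=[-r,r]^m\times\{w:\|w\|_2\le1\},\qquad R(x)=\sqrt{r^2+\|u\|_2^2}+\tfrac12\|x\|_2^2 .$$

**Operator.** The unknown parameters are $\sigma\in\{\pm1\}^m$ and $J\in\{1,\dots,q\}^m$. Put $\theta=\delta r\sigma$, so that $\|\theta\|_2=\delta$. Define $\varphi(w)\in\mathbb R^m$ by
$$\varphi(w)_i=\operatorname{sign}(w_{i,J_i})\,(|w_{i,J_i}|-\tau)_+ ,$$
and set
$$\chi(x)=\Big(1-\frac{\|u-\varphi(w)\|_2}{r}\Big)_+,\qquad F(x)=\kappa\big(u-2\varphi(w)-\chi(x)\theta,\ (1+\alpha)w\big).$$

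**Oracle.** Let $\gamma=\kappa r^{3/2}/4$. Draw $i$ uniformly from $\{1,\dots,m\}$, and let $\xi=\pm r^{-1/2}\sigma_ie_i$ with probabilities $(1\pm\gamma)/2$. The response is
$$g(x)=F(x)-\omega(x)\,(\xi-\kappa\theta,\,0),\qquad \omega(x)=\Big(1-\frac{\|u\|_2}{r}\Big)_+ .$$
It is unbiased, because $\mathbb E\xi=\gamma r^{3/2}\sigma=\kappa\theta$.

**Why the family is hard.** If $\varphi(w)=0$, then $\chi(x)=\omega(x)$ and
$$g(x)=\kappa\big(u,(1+\alpha)w\big)-\omega(x)(\xi,0). \tag{5.1}$$
This response reveals nothing about $J$. It carries information about $\theta$ only when $\|u\|_2<r$. There $R$ has curvature of order $1/r$, which permits noise of variance $1/r$.

The gap, however, ranges over all points, including the distant points with $u=\varphi(w)$ that the algorithm cannot find. At those points $F$ depends on $\theta$, and they test whether the output has learned it. Learning $\theta$ needs $T\gtrsim 1/(r\kappa^2\delta^2)\asymp\kappa^{-2}\delta^{-5/2}$ samples, and failing to learn it costs a gap of order $\kappa\delta$.

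## 6 Conclusion

Bregman boundedness controls the error against each fixed comparator at the rate $MD/\sqrt T$, but not the expected gap. In a fixed norm, the uniform bound on the oracle is unavoidable. In local norms, the optimal rate under (E1) and (E2) is $T^{-2/5}$.

Three questions remain open. The exponent under (H1) and (H2) alone lies in $[1/4,5/12]$. The exponent under (H1), (H2-loc) and (E1) lies in $[1/3,2/5]$. We also do not know whether the lower bounds hold for convex-concave saddle points.

## Appendix A: Properties of the Hard Problems

For $z\in\mathbb R^m\times\mathbb R^{m\times q}$, write $z_u$ for its first component.

**Lemma A.1.** *The operator $F$ is monotone and $4\kappa$-Lipschitz for $\|\cdot\|_2$, and $\|F(x)\|_2\le4\kappa$. For every $z$,*
$$|\langle g(x),z\rangle|\le4\kappa\|z\|_2+\omega(x)\,r^{-1/2}\|z_u\|_\infty . \tag{A.1}$$

*Proof.* Let $\Delta$ denote the difference of a quantity between two points of $\mathcal X$. Put
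$$a=\|\Delta u-\Delta\varphi\|_2,\qquad b=\|\Delta\varphi\|_2,\qquad \beta=\delta/r=r/4 .$$
Then $\alpha=\beta^2/2$. We also have $b\le\|\Delta w\|_2$, $|\Delta\chi|\le a/r$ and $\|\Delta u\|_2\le a+b$. Therefore
$$\begin{aligned}
\kappa^{-1}\langle\Delta F,\Delta x\rangle
&=\|\Delta u\|_2^2-2\langle\Delta\varphi,\Delta u\rangle+(1+\alpha)\|\Delta w\|_2^2-\Delta\chi\,\langle\theta,\Delta u\rangle\\
&\ge a^2+\alpha b^2-\beta a(a+b)\\
&=(\tfrac12-\beta)a^2+\tfrac12(a-\beta b)^2\ \ge0 .
\end{aligned}$$

Let $A(x)=(u-2\varphi(w),(1+\alpha)w)$. This map is $(3+\alpha)$-Lipschitz, and $x\mapsto\chi(x)\theta$ is $\sqrt2\beta$-Lipschitz. The two constants sum to less than 4.

The vectors $u$, $w$ and $\varphi(w)$ have Euclidean norm at most 1. Hence $\|A(x)\|_2\le\sqrt{9+(1+\alpha)^2}\le3.2$ and $\|F(x)\|_2\le\kappa(3.2+\delta)\le4\kappa$. Finally,
$$g(x)=\kappa\big[A(x)+(\omega(x)-\chi(x))(\theta,0)\big]-\omega(x)(\xi,0).$$
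The bracket has Euclidean norm at most 4, and $\|\xi\|_1=r^{-1/2}$. This gives (A.1). ∎

**Lemma A.2.** *The function $R$ is 1-strongly convex for $\|\cdot\|_2$ and satisfies (E2) with $D=4$. Moreover:*

*(a) Assumption (H2-loc) holds with $M=40$, and $\|g(x)\|_{x,*}\le30$, for*
$$\|z\|_x=\tfrac16\max\{\|z\|_2,\ \omega(x)r^{-1/2}\|z_u\|_\infty\}.$$

*(b) If $\kappa\le7\sqrt r$, then (H2) holds with $M=40$, and $\|g(x)\|_*\le5r^{-1/2}$, for*
$$\|z\|=\max\{\sqrt r\,\|z\|_2,\ \|z_u\|_\infty\}.$$

*Proof.* The function $h(u)=\sqrt{r^2+\|u\|_2^2}$ is convex, so
$$\|y-x\|_2\le\sqrt{2\mathcal D_R(y,x)}. \tag{A.2}$$
Since $\|\nabla h\|_2\le1$ and $\ell=2\sqrt2$, the left side of (E2) is at most $2\sqrt2\,(2+2\sqrt2)<16$.

We next show that, for $x=(u,w)$ and $y=(u',w')$ in $\mathcal X$,
$$\omega(x)>0\quad\Longrightarrow\quad r^{-1/2}\|u'-u\|_\infty\le8\sqrt{\mathcal D_R(y,x)}. \tag{A.3}$$
The smallest eigenvalue of $\nabla^2h$ is $r^2/h^3$. On the Euclidean ball of radius $3r$ about 0, this is at least $1/(32r)$. Since $\|u\|_2<r$, we get
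$$\mathcal D_h(v,u)\ge\frac{\|v-u\|_2^2}{64r}\qquad\text{whenever }\|v-u\|_2\le2r .$$
This proves (A.3) if $\|u'-u\|_2\le2r$. Otherwise, $\mathcal D_h(\cdot,u)$ is nondecreasing along rays from $u$, so $\mathcal D_h(u',u)\ge(2r)^2/(64r)$. Then (A.3) follows from $\|u'-u\|_\infty\le2r$.

(a) By (A.2) and (A.3), $\|y-x\|_x\le\frac43\sqrt{\mathcal D_R(y,x)}$, which implies 1-strong convexity. By (A.1), $\|g(x)\|_{x,*}\le6(4\kappa+1)\le30$. Multiplying the two bounds gives $M=40$.

(b) Strong convexity follows from $\|z\|\le\|z\|_2$. By (A.1),
$$\|g(x)\|_*\le(4\kappa+\omega(x))\,r^{-1/2}\le5r^{-1/2}.$$
If $\omega(x)>0$, then (A.2) and (A.3) give $\|y-x\|\le8\sqrt{r\,\mathcal D_R(y,x)}$, and (H2) follows. If $\omega(x)=0$, then
$$\|g(x)\|_*\|y-x\|\le4\kappa r^{-1/2}\sqrt{2\mathcal D_R(y,x)}\le28\sqrt2\,\sqrt{\mathcal D_R(y,x)},$$
and $28\sqrt2<40$. ∎

**Lemma A.3.** *Let $\hat x=(\hat u,\hat w)\in\mathcal X$ satisfy $\varphi(\hat w)=0$, and put $\varepsilon=r\|\hat u-\theta\|_1$. Then*
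$$\operatorname{Gap}(\hat x)\ge\kappa\,(0.48\,\varepsilon-0.07\,\delta).$$

*Proof.* Choose $\nu\in\{\pm1\}^m$ with $\nu_i(\theta_i-\hat u_i)=|\theta_i-\hat u_i|$. Put $s=r\nu/2$ and $t=\tau/r=\delta/100$. Let $w'$ have entries $w'_{i,J_i}=(r/2+\tau)\nu_i$ and zeros elsewhere.

Then $\|s\|_2=\frac12$ and $\|w'\|_2=\frac12+t$, so $y=(s,w')\in\mathcal X$. Also $\varphi(w')=s$, so $\chi(y)=1$ and $F(y)=\kappa(-s-\theta,(1+\alpha)w')$. Hence
$$\kappa^{-1}\langle F(y),\hat x-y\rangle=\langle s,\theta-\hat u\rangle-\langle\theta,\hat u\rangle+\tfrac14+(1+\alpha)\big(\langle w',\hat w\rangle-\|w'\|_2^2\big).$$

The first term equals $\varepsilon/2$. For the second,
$$\langle\theta,\hat u\rangle=\langle\theta,\hat u-\theta\rangle+\delta^2\le\delta\varepsilon+\delta^2 .$$
Since $|\hat w_{i,J_i}|\le\tau$ for all $i$, we have $\langle w',\hat w\rangle\ge-(\frac12+t)t$. The last two terms therefore sum to at least
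$$\tfrac14-(1+\alpha)(\tfrac12+t)(\tfrac12+2t)\ge-\tfrac\alpha4-2t .$$
Altogether,
$$\kappa^{-1}\operatorname{Gap}(\hat x)\ge(\tfrac12-\delta)\varepsilon-\delta\big(\delta+\tfrac1{32}+\tfrac1{50}\big).$$
The claim follows from $\delta\le1/64$. ∎

## Appendix B: Proofs of the Lower Bounds

**Lemma B.1.** *Suppose $\kappa^2r^5T\le1$, and let $\sigma$ and $J$ be independent and uniform. Then the output of every algorithm has expected gap at least $\kappa/(32m)$.*

*Proof.* Let $\xi_1,\dots,\xi_T$ be the oracle's samples. Define a *reference run* of the algorithm, with the same random seed, in which query $t$ is always answered by (5.1) with $\xi=\xi_t$. This run is a function of the seed and the samples alone. Let $(\hat u,\hat w)$ be its output, and put $\varepsilon=r\|\hat u-\theta\|_1$.

*The hidden entries are not found.* Let $\mathcal E$ be the event that $\varphi$ vanishes at all $T$ queries of the reference run and at its output. Condition on $\sigma$, the samples and the seed. Then $J$ is still uniform.

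Each of these $T+1$ points has at most $\tau^{-2}$ entries of $w$ that exceed $\tau$ in absolute value. Each entry is selected by $J$ with probability $1/q$. So $\mathcal E$ has conditional probability at least $1-(T+1)/(\tau^2q)\ge\frac12$. On $\mathcal E$, induction on $t$ and (5.1) show that the true run equals the reference run.

*The signs are not learned.* Fix $i$, the seed and all signs other than $\sigma_i$. Let $P_\pm$ be the law of $(\xi_1,\dots,\xi_T)$ when $\sigma_i=\pm1$. Since $\gamma\le1/32$,
$$\mathrm{KL}(P_+\|P_-)=\frac{T\gamma}{m}\log\frac{1+\gamma}{1-\gamma}\le\frac{3T\gamma^2}{m}=\frac3{16}\kappa^2r^5T\le\frac3{16}.$$
By Pinsker's inequality, the total variation distance is at most $\sqrt{3/32}<\frac13$. Since $|\hat u_i-\delta r|+|\hat u_i+\delta r|\ge2\delta r$,
$$\tfrac12\int|\hat u_i-\delta r|\,dP_++\tfrac12\int|\hat u_i+\delta r|\,dP_-\ge\delta r\int\min(dP_+,dP_-)\ge\tfrac23\delta r .$$
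Averaging over the fixed variables and summing over $i$ gives $\mathbb E\varepsilon\ge\frac23\delta r^2m=\frac23\delta$.

*Conclusion.* The gap is nonnegative. By Lemma A.3 and the conditional bound on $\mathcal E$, the expected gap of the true run is at least
$$\kappa\,\mathbb E\big[\mathbf 1_{\mathcal E}\,(0.48\varepsilon-0.07\delta)_+\big]\ge\frac\kappa2\,(0.48\,\mathbb E\varepsilon-0.07\delta)\ge\frac{\kappa\delta}8=\frac\kappa{32m}.\qquad∎$$

**Proof of Theorems 3.1 and 4.1.** For $1\le\rho\le T^{1/10}$, take
$$\kappa=\rho^5/\sqrt T\le1,\qquad m=\lceil16\rho^4\rceil\le17\rho^4 .$$
Then $\kappa^2r^5T=\rho^{10}m^{-5/2}\le1$, so Lemma B.1 applies. The dimension is $m(q+1)=O(m^4T)=O(T^{13/5})$.

Rescale with $a=D/4$ and $b=M/40$. The domain becomes $a\mathcal X$, the divergence generating function becomes $a^2R(x/a)$, and the oracle becomes $b\,g(x/a)$. The fixed norm is unchanged, and the local norm at $x$ is the old one at $x/a$. This preserves strong convexity. It multiplies the constant $D$ by $a$, all bounds on the oracle and the operator by $b$, the Lipschitz constant by $b/a$, and the gap by $ab$.

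By Lemmas A.1 and A.2, the rescaled problems satisfy (E2) with the given $D$ and (H2-loc) with the given $M$. They also satisfy $\|F(x)\|_2\le\kappa M$ and $\|g(x)\|_{x,*}\le M$, and $F$ is $(0.4\,\kappa M/D)$-Lipschitz. By Lemma B.1, some choice of $(\sigma,J)$ has
$$\mathbb E\operatorname{Gap}(\hat x)\ge\frac{MD}{160}\cdot\frac{\kappa}{32\cdot17\rho^4}\ge10^{-5}\,\frac{\rho MD}{\sqrt T}. \tag{B.1}$$

If moreover $\rho\le T^{1/12}$, then $\kappa\le1/\rho\le17^{1/4}\sqrt r\le7\sqrt r$. Lemma A.2(b) then gives (H2), together with $\|g(x)\|_*\le\frac M8m^{1/4}\le\rho M$.

For Theorem 3.1, choose $\rho=G'/M\le T^{1/12}$. The matching upper bound is (2.1).

For Theorem 4.1, choose $\rho=K^{1/10}$. Then $\kappa=G/M$, and (B.1) equals $10^{-5}GD\,K^{-2/5}$. The condition $\rho\le T^{1/12}$ is equivalent to $T\le(M/G)^{12}$. The second inequality in (4.1) follows from $\|\cdot\|_{y,*}\le6\|\cdot\|_2$, the Lipschitz bound and (A.2). ∎

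**Proof of Corollary 3.2.** The lower bound is Theorem 3.1 with $G'=MT^{1/12}$.

For the upper bound, let $\Lambda$ be the diameter of $\mathcal X$ in $\|\cdot\|$, and let $\mu=\inf_{x\ne y}\mathcal D_R(y,x)/\|y-x\|^2\ge\frac12$. Every $x$ has a point of $\mathcal X$ at distance at least $\Lambda/2$, so (H1) and (H2) give $\|g(x)\|_*\le2MD/\Lambda$. Applying (2.1) to $R/(2\mu)$ gives an expected gap of at most $2CMD^2/(\Lambda\sqrt{2\mu T})$.

Alternatively, choose $x\ne y$ with $\mathcal D_R(y,x)\le2\mu\|y-x\|^2$. Then $\|F(x)\|_*\le M\sqrt{2\mu}$, and monotonicity gives $\operatorname{Gap}(x)\le M\Lambda\sqrt{2\mu}$.

Both bounds are known in advance, and their product is $2CM^2D^2/\sqrt T$. The smaller is therefore $O(MD\,T^{-1/4})$. ∎

## Appendix C: Proof of the Upper Bound

**Proof of Theorem 4.2.** By (H1) and (E1), $\ell\le\sqrt2D$.

*One block.* For $t$ in block $k$, let $v_t=g(x_t)+\lambda(x_t-c_k)$. By (H2-loc), (E1) and $\lambda\ell=G\le M$, every $z\in\mathcal X$ satisfies
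$$\langle v_t,x_t-z\rangle\le(M+\sqrt2G)\sqrt{\mathcal D_R(z,x_t)}\le\sqrt6\,M\sqrt{\mathcal D_R(z,x_t)} .$$
Lemma D.1 then gives, for every $y\in\mathcal X$,
$$\langle v_t,x_t-y\rangle\le\frac{\mathcal D_R(y,x_t)-\mathcal D_R(y,x_{t+1})}{\eta}+\frac32\eta M^2 . \tag{C.1}$$
The function $x\mapsto\langle x-c_k,x-y\rangle$ is convex. Its average over the block is therefore at least
$$\langle c_{k+1}-c_k,c_{k+1}-y\rangle=\tfrac12\big(\|c_{k+1}-c_k\|_2^2+\|c_{k+1}-y\|_2^2-\|c_k-y\|_2^2\big).$$

Write $s_k=x_{(k-1)n+1}$, and define
$$\Phi_k(y)=\frac{\mathcal D_R(y,s_k)}{\eta n}+\frac\lambda2\|y-c_k\|_2^2 .$$
Let $\mathbb E_k$ denote integration over the samples of block $k$, with all earlier samples fixed. For each $y$, unbiasedness and monotonicity give
$$\mathbb E_k\langle g(x_t),x_t-y\rangle=\mathbb E_k\langle F(x_t),x_t-y\rangle\ge\langle F(y),\mathbb E_kx_t-y\rangle .$$
Averaging (C.1) over the block and applying $\mathbb E_k$ yields
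$$\langle F(y),\mathbb E_kc_{k+1}-y\rangle\le\Phi_k(y)-\mathbb E_k\Phi_{k+1}(y)-\frac\lambda2\,\mathbb E_k\|c_{k+1}-c_k\|_2^2+\frac32\eta M^2 . \tag{C.2}$$
For every value of the earlier samples, (C.2) holds for all $y$ simultaneously.

*Two martingales.* Define
$$U_k=c_{k+1}-\mathbb E_kc_{k+1},\qquad V_k=\nabla R(s_{k+1})-\mathbb E_k\nabla R(s_{k+1}),$$
and let $U$ and $V$ be their sums over $k=1,\dots,N$. The part of $\Phi_{k+1}(y)$ that is not affine in $y$ is nonrandom. Hence
$$\Phi_{k+1}(y)-\mathbb E_k\Phi_{k+1}(y)=Z_k+\Big\langle\frac{V_k}{\eta n}+\lambda U_k,\ x_1-y\Big\rangle,$$
where $Z_k=\Phi_{k+1}(x_1)-\mathbb E_k\Phi_{k+1}(x_1)$ has mean zero and does not depend on $y$.

Sum (C.2) over $k$ and use $\Phi_{N+1}\ge0$. For all $y$,
$$\begin{aligned}
N\langle F(y),\hat x-y\rangle\le{}&\Phi_1(y)+\langle F(y)+\lambda(x_1-y),U\rangle+\frac{\langle V,x_1-y\rangle}{\eta n}\\
&+\sum_kZ_k-\frac\lambda2\sum_k\mathbb E_k\|c_{k+1}-c_k\|_2^2+\frac32N\eta M^2 .
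\end{aligned}$$
Put
$$S=\sum_k\mathbb E\|c_{k+1}-c_k\|_2^2,\qquad B=\mathbb E\sup_{y\in\mathcal X}\langle V,x_1-y\rangle .$$
Martingale increments are orthogonal, so $\mathbb E\|U\|_2\le\sqrt S$. We also have $\|F(y)+\lambda(x_1-y)\|_2\le2G$ and $\Phi_1(y)\le D^2/(\eta n)+G\ell/2$. Taking the supremum over $y$ and then the expectation gives
$$N\,\mathbb E\operatorname{Gap}(\hat x)\le\frac{G\ell}2+\Big(2G\sqrt S-\frac{GS}{2\ell}\Big)+\frac{D^2+B}{\eta n}+\frac32N\eta M^2 .$$
The term in parentheses is at most $2G\ell$, and $\frac52G\ell\le4GD$. Thus
$$\mathbb E\operatorname{Gap}(\hat x)\le\frac{4GD}N+\frac{D^2+B}{\eta Nn}+\frac32\eta M^2 . \tag{C.3}$$

In both parts of the theorem $1\le N\le T$, so $T/2\le Nn\le T$. Recall that $MD/\sqrt T=GD\,K^{-1/2}$.

*Part (a).* Assumption (E2) gives $\|V_k\|_2\le D^2/\ell$. By orthogonality, $B\le\ell\,\mathbb E\|V\|_2\le D^2\sqrt N$. With the stated $\eta$ and $K^{2/5}\le N\le2K^{2/5}$, the right side of (C.3) is at most
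$$\frac{4GD}N+\frac72\cdot\frac{MD\,N^{1/4}}{\sqrt{Nn}}\le\Big(4+\frac72\cdot2^{3/4}\Big)GD\,K^{-2/5}\le10\,GD\,K^{-2/5}.$$

*Part (b).* For any $s,s',y\in\mathcal X$, assumption (H1) gives
$$\langle\nabla R(s)-\nabla R(s'),x_1-y\rangle=\mathcal D_R(y,s)-\mathcal D_R(x_1,s)-\mathcal D_R(y,s')+\mathcal D_R(x_1,s')\le2D^2 .$$
Hence $B\le2ND^2$. With the stated $\eta$ and $n\ge T/(4K^{1/3})$, the right side of (C.3) is at most
$$\frac{4GD}N+\frac92\cdot\frac{MD}{\sqrt n}\le13\,GD\,K^{-1/3}.\qquad∎$$

## Appendix D: Auxiliary Lemma

The following one-step inequality is known (Lu, 2019; Stonyakin et al., 2021).

**Lemma D.1.** *Let $x\in\mathcal X$, and suppose $\langle v,x-z\rangle\le M_1\sqrt{\mathcal D_R(z,x)}$ for all $z\in\mathcal X$. Let $x^+$ minimize $\eta\langle v,z\rangle+\mathcal D_R(z,x)$ over $z\in\mathcal X$. Then, for all $y\in\mathcal X$,*
$$\langle v,x-y\rangle\le\frac{\mathcal D_R(y,x)-\mathcal D_R(y,x^+)}{\eta}+\frac{\eta M_1^2}4 .$$

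*Proof.* The optimality condition for $x^+$ gives
$$\eta\langle v,x^+-y\rangle\le\mathcal D_R(y,x)-\mathcal D_R(y,x^+)-\mathcal D_R(x^+,x).$$
The hypothesis gives
$$\eta\langle v,x-x^+\rangle\le\eta M_1\sqrt{\mathcal D_R(x^+,x)}\le\mathcal D_R(x^+,x)+\eta^2M_1^2/4 .$$
Add the two inequalities and divide by $\eta$. ∎
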